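\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\newcommand{\sub}{\trianglelefteq}
\newcommand{\post}{\mathrm{post}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}
\title{A Short Soundness Proof for Emptiness Certificates
of Timed B\"uchi Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Soundness Proof for Emptiness Certificates}
\institute{}
\maketitle

\begin{abstract}
Wimmer, Herbreteau and van de Pol certify emptiness of timed B\"uchi
automata by a finite invariant whose states carry numbers. Their main
theorem says that such certificates are sound for self-simulating
transition systems whose simulation preserves acceptance. It is proved by
turning a hypothetical accepting run into a cycle of an auxiliary graph.
We give a proof that examines a single transition: the least number of a
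certificate state that subsumes the current state is a ranking function.
The same argument shows directly that their certifier for timed automata
is sound, both with zone inclusion and with subsumption up to any
time-abstract simulation.
\end{abstract}

\section{Introduction}
Model checkers for timed automata~\cite{AD94} keep their state spaces small
by discarding symbolic states that are subsumed by others. For liveness
properties this is delicate, because a subsumption can close a cycle that
no run of the automaton follows. It is therefore useful to have the answer
``there is no accepting run'' backed by a certificate that an independent
tool can check.

Wimmer, Herbreteau and van de Pol~\cite{WHP20} introduced such certificates
and verified a certifier for them in Isabelle/HOL. Anyone who audits this
certifier, or adapts it to another abstraction, has to go through its
soundness argument. The purpose of this paper is to shorten that argument.

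\subsection{Related Work}
The proof of the main theorem of~\cite[Theorem~3]{WHP20} has four stages.
It builds auxiliary transition systems by composing transitions with
subsumptions. It lifts an infinite run to the invariant by coinduction. It
uses finiteness to extract an accepting lasso from the lifted run. Finally,
it excludes the cycle of that lasso by means of the numbering. Soundness of
the certifier then needs a specially built subsumption relation, and
implicit abstractions need a theorem that transfers certificates between
transition systems~\cite[Theorems~4 and~5]{WHP20}. This work is also
covered by Wimmer's thesis~\cite{Wim20} and the accompanying formal
development~\cite{Muntac}. We compare with the written proof
in~\cite{WHP20}, as we know of no simpler one.

{\em Ranking functions.}
It is classical to exclude accepting runs by a rank that never rises and
that falls at accepting states; see Vardi~\cite{Var91}, and
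\cite[Theorem~3.2]{BGSY26} for a recent formulation. Kupferman and
Vardi~\cite{KV04} use ranks as certificates of emptiness.
Namjoshi~\cite{Nam03} lifts deductive proofs of temporal properties from an
abstraction to the original system. Our proof applies these known ideas,
but does not rely on any theorem from these papers.

{\em Certification.}
The certificates of~\cite{WHP20} extend those for unreachability of Wimmer
and von Mutius~\cite{WM20}. The closest antecedent of our argument is found
in~\cite{WHP20} itself, where subsuming zones with minimal number are
selected in order to meet the hypotheses of the main theorem. We observe
that this minimum, read as a function on the states of the original system,
already proves the main theorem.

{\em Contributions.}
The soundness results are due to Wimmer et al. We contribute simpler
proofs:
\begin{itemize}
\item We prove their main theorem from one chain of inequalities, with no
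auxiliary transition system, lifted run, lasso or cycle. The invariant may
even be infinite, provided that its numbers are bounded below.
\item We prove soundness of their certifier with and without implicit
abstraction in one step. This needs neither a restricted subsumption
relation, nor a transfer theorem, nor completeness of the abstraction.
\end{itemize}
Our proofs are self-contained and have not been mechanized. Completeness
and extraction of certificates are not treated here.

\section{Timed Automata and Zones}
\label{sec:ta}
This section fixes the notation for timed automata, which is needed only in
Section~\ref{sec:tba}.

\subsection{The Emptiness Problem}
A timed B\"uchi automaton (TBA) has a finite set of states with an initial
state $q_0$ and a subset $F$ of accepting states, a finite set $X$ of
clocks, and a finite set of edges. Each state has an invariant constraint.
Each edge has a guard and a set of clocks to be reset. A configuration
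$(q,v)$ consists of a state and a valuation
$v\colon X\to\mathbb{R}_{\ge0}$.

For an edge $e$ from $q$ to $q'$, we write $(q,v)\to_e(q',v')$ if there is
a delay $\delta\ge0$ such that $v+\delta$ satisfies the invariant of $q$
and the guard of $e$, resetting the clocks of $e$ in $v+\delta$ gives $v'$,
and $v'$ satisfies the invariant of $q'$. A run is an infinite sequence of
such steps from $(q_0,\zero)$. The TBA is \emph{empty} if no run with
unbounded total delay visits $F$ infinitely often. We will exclude all runs
that visit $F$ infinitely often, so total delay plays no further role.

\subsection{Zone Graph and Abstractions}
For a set $W$ of valuations and an edge $e$ from $q$ to $q'$, let
\[
  \post_e(W):=\{v'\mid \exists v\in W.\ (q,v)\to_e(q',v')\}.
\]
If this set is non-empty, we write $(q,W)\Rightarrow(q',\post_e(W))$. The
\emph{zone graph} is the part of $\Rightarrow$ reachable from
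$(q_0,\{\zero\})$. Tools work with \emph{zones}, which are sets of
valuations given by bounds on clocks and clock differences, and store them
as difference bound matrices (DBMs). We identify a DBM with the set it
denotes.

A \emph{time-abstract simulation} is a reflexive and transitive relation
$\lesssim$ on valuations such that $v\lesssim w$ and $(q,v)\to_e(q',v')$
imply $(q,w)\to_e(q',w')$ for some $w'$ with $v'\lesssim w'$. It induces
the abstraction
\[
  \alpha(W):=\{v\mid\exists w\in W.\ v\lesssim w\}.
\]
The map $\alpha$ is monotone, $\alpha(\emptyset)=\emptyset$, and
$W\subseteq\alpha(W)=\alpha(\alpha(W))$. The \emph{abstracted zone graph}
starts in $(q_0,\alpha(\{\zero\}))$ and has a step
$(q,W)\Rightarrow_\alpha(q',\alpha(W'))$ whenever
$(q,W)\Rightarrow(q',W')$. If $\lesssim$ is equality, then $\alpha$ is the
identity. The other standard example is the
$LU$-simulation~\cite{BBLP06,HSW16}.

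\section{Certificates for B\"uchi Emptiness}
\label{sec:abstract}
We first recall the abstract certificates of~\cite{WHP20}. We then derive a
ranking function from them, and finally compare the two arguments.

\subsection{Self-Simulating Transition Systems}
Let $\to$ be a relation on a set $S$, and let $\phi$ be a predicate on $S$.
A \emph{run} is an infinite sequence $s_0\to s_1\to\cdots$. Its position
$n$ is \emph{accepting} if $\phi(s_n)$. A \emph{B\"uchi run} is a run with
infinitely many accepting positions.

\begin{definition}
The triple $(S,\to,\preceq)$ is a \emph{self-simulating transition system
(SSTS)} if $\preceq$ is a reflexive and transitive relation on $S$, and
whenever $s\preceq t$ and $s\to s'$, there is a $u$ with $t\to u$ and
$s'\preceq u$. The predicate $\phi$ is \emph{compatible} if $\phi(s)$ and
$s\preceq t$ imply $\phi(t)$.
\end{definition}

\begin{definition}
A set $I\subseteq S$ and a relation $\sub$ on $S$ form a \emph{restricted
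reachability invariant} if:
\begin{description}
\item[(I1)] for $t\in I$ and $t\to u$, there is a $t'\in I$ with
$u\sub t'$;
\item[(I2)] $\sub$ is contained in $\preceq$.
\end{description}
A \emph{restricted topological numbering} for it is a map
$f\colon I\to\mathbb{Z}$ such that, whenever $t,t'\in I$ and
$t\to u\sub t'$:
\begin{description}
\item[(N1)] $f(t')\le f(t)$;
\item[(N2)] $f(t')<f(t)$ if $\phi(t)$.
\end{description}
\end{definition}

\subsection{B\"uchi Emptiness on Abstract Transition Systems}
A run need not stay in $I$, so we give numbers to the states below $I$ as
well. Call $s\in S$ \emph{covered} if $s\preceq t$ for some $t\in I$. If
$f$ is bounded below, every covered state has a \emph{rank}
\[
  r(s):=\min\{f(t)\mid t\in I,\ s\preceq t\}.
\]
Given a step $s\to s'$, take a $t$ that attains this minimum. It answers
the step with some $t\to u\sub t'$, where $t'\in I$ lies above $s'$. Hence
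\[
  r(s')\le f(t')\le f(t)=r(s),
\]
and the second inequality is strict if $s$ is accepting. This yields the
main theorem.\footnote{The appendix restates both theorems and proves them
in full.}

\begin{theorem}
\label{thm:main}
Let $(S,\to,\preceq)$ be an SSTS with a compatible predicate $\phi$, a
restricted reachability invariant $(I,\sub)$, and a restricted topological
numbering $f$. Assume that $f$ is bounded below, as is the case if $I$ is
finite. If $s_0\preceq t_0\in I$, then every run from $s_0$ has at most
$f(t_0)-\min f(I)$ accepting positions. In particular, no B\"uchi run
starts in $s_0$.
\end{theorem}
By (I2), Theorem~3 of~\cite{WHP20} is the special case in which $I$ is
finite and $s_0\sub t_0$.

\subsection{Comparison with the Cycle Argument}
Excluding accepting cycles would not suffice for Theorem~\ref{thm:main}.
Take $S=I=\mathbb{N}$ with steps $n\to n+1$, let every state be accepting,
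and let $\preceq$ and $\sub$ be equality. There is no cycle, but there is a
B\"uchi run. With $f(n)=-n$, this example also shows that the lower bound
on $f$ cannot be dropped.

Working with ranks also avoids a subtle point in the lifting of runs.
Theorem~2 of~\cite{WHP20}, as stated in the main text of the arXiv version,
asserts that a path $s_1\to s_2\to\cdots$ with $s_1\sub t_1\in I$ lifts to
states $t_i\in I$ with $s_i\sub t_i$ throughout. This is slightly too
strong. Let $S=\{a,b,c\}$ with steps $a\to c$ and $b\to b$, and let
$s\preceq t$ iff $t\in\{s,b\}$. Then $I=\{b\}$ and
${\sub}=\{(a,b),(b,b)\}$ satisfy (I1) and (I2). We have $a\sub b$ and
$a\to c$, yet no $t$ satisfies $c\sub t$. The slip is harmless, since the
lifting holds with $s_i\preceq t_i$ and their argument needs no more.

\section{Timed Automata with Implicit Abstractions}
\label{sec:tba}
Fix a TBA and a time-abstract simulation with abstraction $\alpha$. A
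\emph{certificate} is a finite set $C$ of triples $(q,Z,i)$, each
consisting of a state, a zone and an integer. The certifier
of~\cite{WHP20} accepts $C$ if its DBMs are non-empty and canonical and the
following conditions hold:
\begin{description}
\item[(C1)] There is a triple $(q_0,Z_0,i_0)\in C$ with $\zero\in Z_0$.
\item[(C2)] For every $(q,Z,i)\in C$ and every step
$(q,Z)\Rightarrow(q',Y)$, there is a triple $(q',Z',j)\in C$ such that
$Y\subseteq\alpha(Z')$ and $j\le i$, with $j<i$ if $q\in F$.
\end{description}
If $\alpha$ is the identity, this is their Algorithm~1. In general, it is
the variant from their Section~4.

\begin{theorem}
\label{thm:tba}
Let $\alpha$ be induced by a time-abstract simulation of a TBA, and let $C$
be a certificate that satisfies (C1) and (C2). Then no run of the TBA, of
its zone graph, or of its abstracted zone graph, starting in the respective
initial node, visits $F$ infinitely often. In particular, the TBA is empty.
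\end{theorem}
The proof gives a pair $(q,W)$ the least number $i$ for which some
$(q,Z,i)\in C$ satisfies $W\subseteq\alpha(Z)$. Configurations are the
special case in which $W$ is a singleton. Thus one rank serves all three
systems, and the certificate never has to be translated.

As an example, consider the automaton of~\cite[Fig.~1]{WHP20}. It has one
clock $x$ and $F=\{q_1\}$. Apart from edges from $q_0$ to $q_1$, it has an
edge from $q_1$ to $q_2$ with guard $x<2$ that resets $x$, and an edge back
with guard $x\ge2$. With $\alpha$ the identity, the triples
\[
  (q_0,x\ge0,1),\quad(q_1,x\ge0,1),\quad(q_2,x\ge0,0),\quad(q_1,x\ge2,0)
\]
satisfy (C1) and (C2). The last zone is included in the second, and
following this subsumption would close a spurious accepting cycle. The
minimum disregards it: a configuration in $q_1$ has rank $1$ if $x<2$, and
rank $0$ otherwise.

\section{Conclusion}
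An emptiness certificate of Wimmer, Herbreteau and van de Pol is a compact
description of a ranking function: the rank of a state is the least number
attached to a state that subsumes it. With this reading, both their main
theorem and the soundness of their certifier follow by examining one
transition. A natural next step is to mechanize these proofs and to measure
how much of the formal development~\cite{Muntac} they replace.

\section*{Appendix}
The two proofs below use only the definitions given in this paper.
\setcounter{theorem}{0}

\begin{theorem}
Let $(S,\to,\preceq)$ be an SSTS with a compatible predicate $\phi$, a
restricted reachability invariant $(I,\sub)$, and a restricted topological
numbering $f$. Assume that $f$ is bounded below, as is the case if $I$ is
finite. If $s_0\preceq t_0\in I$, then every run from $s_0$ has at most
$f(t_0)-\min f(I)$ accepting positions. In particular, no B\"uchi run
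starts in $s_0$.
\end{theorem}
\begin{proof}
For covered $s$, the rank $r(s)=\min\{f(t)\mid t\in I,\ s\preceq t\}$
exists because $f$ is integer-valued and bounded below.

Let $s$ be covered and $s\to s'$. Choose $t\in I$ with $s\preceq t$ and
$f(t)=r(s)$. Self-simulation gives $t\to u$ with $s'\preceq u$, and (I1)
gives $t'\in I$ with $u\sub t'$. By (I2) and transitivity, $s'\preceq t'$.
So $s'$ is covered, and by (N1),
\[
  r(s')\le f(t')\le f(t)=r(s).
\]
If $\phi(s)$, then $\phi(t)$ by compatibility, and (N2) makes the second
inequality strict.

Along a run from $s_0$, the rank is therefore an integer that starts at or
below $f(t_0)$, never rises, falls after each accepting position, and stays
at or above $\min f(I)$. The bound follows.
\end{proof}

\begin{theorem}
Let $\alpha$ be induced by a time-abstract simulation of a TBA, and let $C$
be a certificate that satisfies (C1) and (C2). Then no run of the TBA, of
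its zone graph, or of its abstracted zone graph, starting in the respective
initial node, visits $F$ infinitely often. In particular, the TBA is empty.
\end{theorem}
\begin{proof}
If $v\lesssim w\in Z$, then every $e$-successor of $v$ is simulated by an
$e$-successor of $w$. Thus, for every edge $e$ and every set $Z$,
\begin{equation}
\label{eq:post}
  \post_e(\alpha(Z))\subseteq\alpha(\post_e(Z)).
\end{equation}
Identify each configuration $(q,v)$ with $(q,\{v\})$. In each of the three
systems, the initial node $(q_0,W_0)$ satisfies
$W_0\subseteq\alpha(\{\zero\})$, and every step from $(q,W)$ to $(q',W')$
satisfies
\[
  \emptyset\ne W'\subseteq\alpha(\post_e(W))
  \quad\text{for some edge $e$ from $q$ to $q'$.}
\]
Whenever the following finite set is non-empty, define
\[
  r(q,W):=\min\{i\mid (q,Z,i)\in C,\ W\subseteq\alpha(Z)\}.
\]
By (C1) and monotonicity of $\alpha$, the value $r(q_0,W_0)$ is defined.

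Consider a step as above for which $r(q,W)$ is defined, and let
$(q,Z,i)\in C$ attain the minimum. Since $\post_e$ and $\alpha$ are
monotone and $\alpha$ is idempotent, \eqref{eq:post} gives
\[
  \emptyset\ne W'\subseteq\alpha(\post_e(\alpha(Z)))
  \subseteq\alpha(\post_e(Z)).
\]
Hence $\post_e(Z)\ne\emptyset$, that is,
$(q,Z)\Rightarrow(q',\post_e(Z))$. Let $(q',Z',j)\in C$ be the triple that
(C2) provides for this step. Then
$W'\subseteq\alpha(\alpha(Z'))=\alpha(Z')$. So $r(q',W')$ is defined and
\[
  r(q',W')\le j\le i=r(q,W),
\]
where $j<i$ if $q\in F$. Along a run, the rank thus never rises and falls
after each visit to $F$. It takes only finitely many values, so there are
only finitely many such visits.
\end{proof}
\end{document}
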